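# Complete first and second-order necessary conditions for nonsmooth vector optimization and their Borel complexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonsmooth vector optimization; Optimality condition; Weak solution; Directional derivative; $l$-stability; Analytic set

**Abstract.** We study the strongest necessary optimality conditions that can be expressed by single-valued directional derivatives at the reference point. The problems have solid ordering and constraint cones and an equality constraint, and no constraint qualification is imposed. We first identify these conditions as homotopy conditions. At second order this is done for $l$-stable data in Banach spaces, with finitely many objectives and inequalities and an equality constraint whose derivative has complemented kernel and closed complemented range. Our main theorem concerns $n$ variables, $m$ equations and the componentwise order. At either order, the strongest condition is a Borel condition on the derivatives if and only if $m\le1$, $n\le m$, or $(n,m)=(3,2)$. In all other dimensions it is complete analytic. If the ordering cone may vary, no complete Borel condition exists even for $C^\infty$ data with one fixed quadratic Taylor series.

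## 1. Introduction

Many necessary optimality conditions for nonsmooth problems are written in terms of directional derivatives, and much work has gone into making them sharper. This paper asks how far the sharpening can go. We consider the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\in-K,\quad h(x)=0,\tag{P}$$

where $f:X\to Y$, $g:X\to Z$, $h:X\to W$, the spaces $X,W$ are Banach and $Y,Z$ are normed. The ordering cone $C\ne Y$ and the cone $K$ are closed and convex with nonempty interiors. The reference point is $0$, and $f,g,h$ vanish there.

Jiménez–Novo [16] obtained first-order multiplier rules with contingent derivatives, and Gutiérrez–Jiménez–Novo [14] obtained second-order rules with set-valued parabolic derivatives. Tuan [20] developed both in infinite dimensions, under pointwise assumptions: steadiness, stability, strict differentiability and the $l$-stability of Bednařík–Pastor [3,4]. For smooth nondegenerate problems, Gfrerer [12] gave second-order conditions that are best possible in terms of the derivatives. When the equality constraint degenerates, Fritz John rules lose their force. Stronger conditions for that case were found by Avakov [2], Arutyunov [1] and Gfrerer [13].

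Call a collection of derivatives *admissible* if it belongs to at least one problem for which $0$ is a local weak solution. A necessary condition expressed by these derivatives is a property of all admissible data. It is *complete* if no other data have it. We prove the following results, with no constraint qualification.

1. For single-valued directional derivatives, admissibility is equivalent to a homotopy condition (Theorems 3.1 and 3.2). At second order we assume $l$-stable data, finitely many objectives and inequalities, and that $h'(0)$ has complemented kernel and closed complemented range.
2. With $n$ variables, $m$ equations and the componentwise order, a complete **Borel** condition exists, at either order, exactly when
$$m\le1,\qquad\text{or}\qquad n\le m,\qquad\text{or}\qquad(n,m)=(3,2)$$
(Theorem 5.1). In these cases Proposition 3.1 gives it explicitly.
3. If the ordering cone is part of the data, no complete Borel condition exists even for $C^\infty$ problems with five variables and three equations (Theorem 5.2).

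Borel conditions include everything obtained from continuous functions of the derivatives by inequalities, sequential limits and countable logical operations. The usual multiplier rules are of this kind. Thus, already with four variables and two equations, each such necessary condition is satisfied by some derivatives that exclude optimality. This also applies to rules written with set-valued derivatives (Remark 5.1). Conditions that use information at neighbouring points, such as metric subregularity, are outside our scope.

Topological proofs of multiplier rules are classical; see Halkin [15]. The closest work to ours is that of Franek–Krčál [11]. They characterized zeros that survive perturbations of a given size by an extension problem, and our homotopy condition is an infinitesimal counterpart of their criterion. Using [7], they showed that for piecewise linear maps their problem is undecidable for odd $m\ge3$, whereas it is decidable for even $m$.

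Our obstruction has a different origin and occurs for both parities. A remainder term must remove the feasible descent points at all scales at once, and the choices at different scales must be compatible. The underlying topological phenomenon goes back to the work of Borsuk, Eilenberg and Steenrod on solenoids; see Eilenberg–MacLane [10]. Bergfalk–Lupini–Panagiotopoulos [6] studied the descriptive complexity of the associated homotopy classification. Coding trees by divisibility is a familiar device in abelian group theory; see, for example, [8].

Section 2 contains definitions and two lemmas. Section 3 establishes the complete necessary conditions. In Section 4 we associate compact sets of directions with trees, and in Section 5 we use them to determine when complete Borel conditions exist.

## 2. Preliminaries and auxiliary results

We write $S_X$ for the unit sphere of $X$ and $\mathbb S^d$ for that of $\mathbb R^{d+1}$. Put $F=(f,g)$ and $D=C\times K$. Inequalities in $\mathbb R^p$ are componentwise. All problem data are continuous near $0$. The point $0$ is a *local weak solution* of (P) if no feasible $x$ near $0$ satisfies $f(x)\in-\operatorname{int}C$.

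**Definition 2.1.** Let $\varphi$ be a map between normed spaces with $\varphi(0)=0$.

(a) Its directional derivative is $d\varphi(u)=\lim_{(t,v)\to(0^+,u)}\varphi(tv)/t$.

(b) It is *strictly differentiable* at $0$ if, for a bounded linear map $\varphi'(0)$,
$$\varphi(x)-\varphi(y)-\varphi'(0)(x-y)=o(\|x-y\|)\quad\text{as }x,y\to0.$$
It is *$l$-stable* at $0$ if, for some $\kappa$ and all $x,y$ near $0$,
$$\|\varphi(x)-\varphi(y)-\varphi'(0)(x-y)\|\le\kappa\max\{\|x\|,\|y\|\}\|x-y\|.\tag{2.1}$$

(c) Its second-order directional derivative is
$$d^2\varphi(u)=\lim_{(t,v)\to(0^+,u)}\frac{\varphi(tv)-t\varphi'(0)v}{t^2}.$$

Whenever we use $d\varphi$ or $d^2\varphi$, the limit is required to exist for every $u$. These maps are then continuous and positively homogeneous of degree $1$ and $2$, respectively. Under (2.1), $d^2\varphi$ is Lipschitz on bounded sets. Inequality (2.1) implies the usual formulation of $l$-stability by Dini derivatives, and in finite dimensions it is equivalent to that property for all components [3,4].

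**Definition 2.2.** Let $U$ be a metric space, let $H:U\to W$ be continuous, and put $U_H=\{u\in U:H(u)\ne0\}$. We call $H$ *inessential on $U$* if there is a continuous $\theta:U\to S_W$ whose restriction to $U_H$ is homotopic to $H/\|H\|:U_H\to S_W$.

For $W=\{0\}$ this means $U=\emptyset$.

**Lemma 2.1.** *Let $\Phi$ be a continuous $W$-valued map on a neighbourhood of $U\times\{0\}$ in $U\times[0,\infty)$. If $\Phi(u,0)=H(u)$ and $\Phi(u,t)\ne0$ for $t>0$, then $H$ is inessential on $U$.*

**Proof.** A partition of unity gives a continuous $\tau:U\to(0,\infty)$ such that $\Phi(u,t)$ is defined for $0\le t\le\tau(u)$. Let $\theta(u)$ be the normalization of $\Phi(u,\tau(u))$. On $U_H$, the normalizations of $\Phi(u,s\tau(u))$, $0\le s\le1$, give the required homotopy. $\square$

For $r\ge0$, let $\rho(v,r)=v$ if $\|v\|\le r$, and $\rho(v,r)=rv/\|v\|$ otherwise. In any normed space,
$$\|\rho(v,r)-\rho(v',r')\|\le2\|v-v'\|+|r-r'|.\tag{2.2}$$

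**Lemma 2.2.** *Let $\Gamma\subset X$ be a closed cone and $U$ a relatively open subset of $\Gamma\cap S_X$. Let $H:X\to W$ be continuous, positively homogeneous of degree $k\in\{1,2\}$, and inessential on $U$. Then there is a continuous $R:\Gamma\to W$ such that*
$$\|R(x)\|\le2\|x\|^{k+1},\qquad H(tu)+R(tu)\ne0\quad(u\in U,\ t>0).$$
*If $H$ is Lipschitz on bounded sets, then for some $\kappa$ and all $x,y\in\Gamma$ of norm at most $1$,*
$$\|R(x)-R(y)\|\le\kappa\max\{\|x\|,\|y\|\}^{k-1}\|x-y\|.\tag{2.3}$$

**Proof.** If $U=\emptyset$, take $R=0$. Otherwise let $\theta_s$ be a homotopy on $U_H$ with $\theta_0=\theta$ and $\theta_1=H/\|H\|$. Put $\Omega=\{tu:u\in U,\ t>0\}$, which is open in $\Gamma$, and $\delta(x)=\|x\|^{k+1}$. On $\Omega$ let
$$\chi=\min\{1,\max\{0,2\|H\|/\delta-1\}\}.$$
Define $\Theta(x)=\theta_{\chi(x)}(x/\|x\|)$ where $H(x)\ne0$, and $\Theta(x)=\theta(x/\|x\|)$ where $\|H(x)\|<\delta(x)/2$. The definitions agree on the overlap, so $\Theta:\Omega\to S_W$ is continuous. It equals $H/\|H\|$ where $\|H\|\ge\delta$. Hence
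$$H-\rho(H,\delta)=a\Theta\ \text{ on }\Omega,\qquad a=\max\{0,\|H\|-\delta\}.$$

The open sets $\{x\in\Omega:\|\Theta(x)-w\|<1/2\}$, $w\in S_W$, cover $\Omega$. By Stone's theorem this cover has an open refinement $\bigcup_{j\ge1}\mathcal V_j$ in which each $\mathcal V_j$ consists of disjoint sets. For each member $V$ choose $w_V\in S_W$ with $\|\Theta-w_V\|<1/2$ on $V$, and put
$$\Xi(x)=\sum_{j\ge1}2^{-j}\sum_{V\in\mathcal V_j}\min\{1,d(x,\Gamma\setminus V)\}\,w_V\qquad(x\in\Gamma).$$
Each inner sum is $2$-Lipschitz and bounded by $1$, and so is $\Xi$. At each $x\in\Omega$ we have $\Xi(x)=\eta(\Theta(x)+z)$ for some $\eta>0$ and $\|z\|\le1/2$.

Set $R=-\rho(H,\delta)+\delta\Xi$. Then $\|R\|\le2\delta$, and on $\Omega$
$$H+R=(a+\delta\eta)\Theta+\delta\eta z\ne0.$$
If $H$ is $L$-Lipschitz on the unit ball, it is $Lr^{k-1}$-Lipschitz on the ball of radius $r$. So (2.3) follows from (2.2). $\square$

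We use the following classical facts. Homology and cohomology have integer coefficients, and $\check H^*$ denotes Čech cohomology.

**(F1)** For compact sets $E'\subset E\subset\mathbb S^d$ there is an isomorphism
$$H_q(\mathbb S^d\setminus E',\mathbb S^d\setminus E)\cong\check H^{d-q}(E,E'),$$
natural under inclusions [19, Theorem 6.2.17]. Čech cohomology turns decreasing intersections of compact pairs into direct limits. Also, $\check H^*(E\cup J,J)\cong\check H^*(E,E\cap J)$ for compact $E,J$ [19, Chapter 6].

**(F2)** A proper open subset $V$ of $\mathbb S^d$, $d\ge1$, has the homotopy type of a complex of dimension at most $d-1$ [21]. By Hopf's theorem, for $d\ge2$ a map $V\to\mathbb S^{d-1}$ is null-homotopic if and only if it induces zero on $H^{d-1}$. For every open $V\subset\mathbb S^d$, homotopy classes of maps $V\to\mathbb S^1$ correspond bijectively to homomorphisms $H_1(V)\to\mathbb Z$ [19, Chapter 8].

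**(F3)** A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. An analytic set with analytic complement is Borel [17, Theorem 14.11]. An analytic set is *complete analytic* if every analytic set is its preimage under a Borel map. Such a set is not Borel.

**(F4)** A *tree* is a nonempty set of finite sequences of positive integers that is closed under initial segments. Trees form a compact metrizable space under pointwise convergence of indicator functions. A tree is *ill-founded* if it contains all initial segments of some infinite sequence. The ill-founded trees form a complete analytic set [17, Theorem 27.1].

## 3. First and second-order necessary optimality conditions

For continuous positively homogeneous maps $P:X\to Y\times Z$ and $H:X\to W$, put
$$U_1=\{u\in S_X:P(u)\in-\operatorname{int}D\}.$$

**Theorem 3.1.**

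(i) *If $dF=P$, $dh=H$ and $0$ is a local weak solution of* (P), *then $H$ is inessential on $U_1$.*

(ii) *If $H$ is inessential on $U_1$, there is a problem with $dF=P$ and $dh=H$ for which $0$ is a local weak solution. If $P,H$ are Lipschitz, its data can be chosen Lipschitz near $0$.*

**Proof.** (i) For $(u,t)$ in a neighbourhood of $U_1\times\{0\}$ with $t>0$, we have $F(tu)\in-\operatorname{int}D$. After shrinking the neighbourhood, optimality gives $h(tu)\ne0$. Apply Lemma 2.1 to $\Phi(u,t)=h(tu)/t$, extended by $H$ at $t=0$.

(ii) Take $R$ from Lemma 2.2 with $\Gamma=X$ and $k=1$, and choose $e\in\operatorname{int}D$. Put $F(x)=P(x)+\|x\|^2e$ and $h=H+R$. These maps have the required derivatives and regularity. If $x\ne0$ and $F(x)\in-D$, then $x/\|x\|\in U_1$, so $h(x)\ne0$. $\square$

For the second order, let $Y\times Z=\mathbb R^p$ and $D=\mathbb R^p_+$. The data are bounded linear maps $A:X\to\mathbb R^p$, $B:X\to W$, and continuous maps $P:X\to\mathbb R^p$, $H:X\to W$ that are positively homogeneous of degree $2$.

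Assume that $W_1=B(X)$ is closed and has a closed complement $W_2$, and that $\ker B$ is complemented. This always holds when $\dim W<\infty$. Then $B$ has a bounded linear right inverse $B^+:W_1\to X$. Write $H=(H_1,H_2)$ and $h=(h_1,h_2)$ according to $W=W_1\oplus W_2$, and put
$$\Gamma=\{u:Au\le0,\ Bu=0\},$$
$$U_2=\{u\in\Gamma\cap S_X:\ \exists w\in X,\ Aw+P(u)<0,\ Bw+H_1(u)=0\}.$$
Substituting $w=v-B^+H_1(u)$, we can rewrite the condition on $w$ as
$$Av+P(u)-AB^+H_1(u)<0\quad\text{for some }v\in\ker B.\tag{3.1}$$
In particular, $U_2$ is relatively open in $\Gamma\cap S_X$.

**Theorem 3.2.** *Under these assumptions the following hold.*

(i) *Let $F,h$ be strictly differentiable at $0$, with*
$$F'(0)=A,\quad h'(0)=B,\quad d^2F=P,\quad d^2h=H.\tag{3.2}$$
*If $0$ is a local weak solution of* (P), *then $H_2:U_2\to W_2$ is inessential.*

(ii) *If $P,H$ are Lipschitz on bounded sets and $H_2$ is inessential on $U_2$, there are $l$-stable maps $F,h$ satisfying* (3.2) *for which $0$ is a local weak solution.*

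**Proof.** (i) Condition (3.1) is open in $u$ and convex in $v$. A partition of unity therefore gives a continuous solution $v:U_2\to\ker B$.

Let $\Psi(x)=x+B^+(h_1(x)-Bx)$. By strict differentiability and the contraction principle, $\Psi$ is a homeomorphism between neighbourhoods of $0$, and $\Psi^{-1}(y)=y+o(\|y\|)$. Moreover $B\Psi=h_1$. So
$$x=x(u,t)=\Psi^{-1}(tu+t^2v(u))$$
is continuous near $U_2\times\{0\}$ and satisfies $h_1(x)=0$. As $(u,t)\to(u_0,0^+)$ with $u,u_0\in U_2$, we have $x/t\to u_0$, and hence
$$\frac{x-tu}{t^2}\to v(u_0)-B^+H_1(u_0),\qquad\frac{h_2(x)}{t^2}\to H_2(u_0).$$
In the identity
$$\frac{F(x)}{t^2}=\frac{Au}{t}+A\,\frac{x-tu}{t^2}+\frac{F(x)-Ax}{t^2},$$
the first term is nonpositive. By (3.1), the sum of the other two has a strictly negative limit. Thus $F(x)<0$ for $(u,t)$ near $U_2\times\{0\}$ with $t>0$, and optimality forces $h_2(x)\ne0$. Apply Lemma 2.1 to $h_2(x(u,t))/t^2$.

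(ii) We first construct a Lipschitz map $\pi:X\to\Gamma$ with
$$\|\pi x-x\|\le\kappa\big(\|(Ax)^+\|+\|Bx\|\big),\tag{3.3}$$
where $(Ax)^+$ is the componentwise positive part. Let $E=A(\ker B)$, let $A^+:E\to\ker B$ be a linear right inverse of $A$, and let $\Pi$ be the Euclidean projection of $E$ onto $E\cap\mathbb R^p_-$. For $x'=x-B^+Bx$, put
$$\pi x=x'+A^+(\Pi Ax'-Ax').$$
Hoffman's bound $\|\Pi y-y\|\le\kappa'\|y^+\|$, $y\in E$, gives (3.3).

Take $R$ from Lemma 2.2 for $H_2$, $U_2$ and $k=2$. With $e=(1,\dots,1)$, define
$$F(x)=Ax+P(x)+\|x\|^{5/2}e,\qquad h_1(x)=Bx+H_1(x),$$
$$h_2(x)=H_2\big(x+\rho(\pi x-x,\|x\|^{3/2})\big)+R(\pi x).$$
By (2.2), (2.3) and homogeneity, these maps satisfy (2.1). Since $h_2-H_2=O(\|x\|^{5/2})$, they satisfy (3.2).

Let $x\ne0$ be small, with $F(x)\le0$ and $h_1(x)=0$. By (3.3), $y=\pi x$ satisfies $\|y-x\|=O(\|x\|^2)$. Therefore $y\ne0$ and $h_2(x)=H_2(y)+R(y)$. For $w=x+B^+(H_1(x)-H_1(y))$ we have $Bw+H_1(y)=0$ and
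$$Aw+P(y)\le-\|x\|^{5/2}e+O(\|x\|^3)<0.$$
Dividing by $\|y\|^2$ shows that $y/\|y\|\in U_2$. Hence $h_2(x)\ne0$. $\square$

We next make the condition explicit in several cases. At order one, let $U=U_1$, $\nu=\dim X$ and $c=\dim W$. At order two, let $U=U_2$, $\nu=\dim\ker B$ and $c=\dim W_2$, and write $H$ for $H_2$.

**Proposition 3.1.**

(a) *If $c=0$, then $H$ is inessential if and only if $U=\emptyset$.*

(b) *If $c=1$, it is inessential if and only if no path in $U$ joins two points at which $H$ has strictly opposite signs.*

(c) *If $c=\infty$ or $\nu\le c$, it is always inessential.*

(d) *If $(\nu,c)=(3,2)$, it is inessential if and only if $H$ has winding number zero on every $1$-cycle in $U_H$ that bounds in $U$.*

**Proof.** Part (a) is the definition. Part (b) holds because $U$ is locally path connected and $\mathbb S^0$ is discrete. If $c=\infty$, the target sphere is contractible [9], so a constant $\theta$ works.

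Now let $\nu<\infty$, and use Euclidean norms. We may assume that $U$ is open in $\mathbb S^{\nu-1}$. At order one this is already so. At order two, let $\pi$ be the Euclidean projection of $\ker B$ onto $\Gamma$. Replace $H$ by $H\circ\pi$ and $U$ by
$$\{x\in S_{\ker B}:\pi x\ne0,\ \pi x/\|\pi x\|\in U\}.$$
The normalized points $\pi x+s(x-\pi x)$, $0\le s\le1$, give a deformation retraction of this set onto $U$, along which $H\circ\pi$ changes only by positive factors. Thus inessentiality and the winding condition are both unchanged.

(c) The case $\nu=0$ is trivial, and $\nu=c=1$ follows from (b). Let $2\le c<\infty$. If $U_H=U$, take $\theta=H/\|H\|$. Otherwise, by (F2), $U_H$ has the homotopy type of a complex of dimension at most $c-2$. Every map from it to $\mathbb S^{c-1}$ is then null-homotopic.

(d) By (F2), inessentiality means that the winding homomorphism $H_1(U_H)\to\mathbb Z$ factors through $i:H_1(U_H)\to H_1(U)$. The stated condition says that it vanishes on $\ker i$. These are equivalent if $\operatorname{coker}i$ is free, because $\operatorname{im}i$ is then a direct summand.

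Put $E=\mathbb S^2\setminus U_H$ and $E'=\mathbb S^2\setminus U$. If $E'=\emptyset$, then $H_1(U)=0$. Otherwise (F1) gives
$$\operatorname{coker}i\cong C(E',\mathbb Z)\big/\{\varphi|_{E'}:\varphi\in C(E,\mathbb Z)\}.$$
Let $\mathcal R\subset E'\times E'$ consist of the pairs lying in the same component of $E$. Components of a compact metric space are intersections of clopen sets. Hence $\mathcal R$ is compact, and $\varphi\in C(E',\mathbb Z)$ extends to an element of $C(E,\mathbb Z)$ exactly when $\varphi(x)=\varphi(y)$ for all $(x,y)\in\mathcal R$.

Thus $\varphi\mapsto\varphi(x)-\varphi(y)$ embeds $\operatorname{coker}i$ in $C(\mathcal R,\mathbb Z)$. The latter group is free: successively finer clopen partitions express it as an increasing union of finitely generated free groups, each a direct summand of the next. Subgroups of free abelian groups are free. $\square$

**Remark 3.1.** If $B$ is onto, separation in (3.1) shows that $U_2=\emptyset$ is the classical rule (cf. [5,14,20]): for each $u\in\Gamma\setminus\{0\}$ there are $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\mu\in W^*$ with
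$$\lambda A+\mu B=0,\qquad\lambda P(u)+\mu H(u)\ge0.$$
So this rule is complete in that case. At the other extreme, if $\dim W_2=\infty$, all the data in Theorem 3.2 with $P,H$ Lipschitz on bounded sets are admissible.

**Example 3.1.** Let $X=\mathbb R^2$ and $f(x)=-x_1$. Let $h(x)=x_2^3/\|x\|+o(\|x\|^2)$ be strictly differentiable at $0$. Since $h'(0)=0$, the second-order Fritz John rule holds with $\lambda=0$. However, $d^2h$ changes sign on the half circle $U_2=\{u\in\mathbb S^1:u_1\ge0\}$. By Proposition 3.1(b), $0$ is not a local solution.

The next example shows that not every necessary condition for $C^{1,1}$ data extends to $l$-stable data.

**Example 3.2.** Let $x=(s,a,b,w)\in\mathbb R\times\mathbb C^3$, and let $\eta(w,b)=(|w|^2-|b|^2,2w\bar b)$ be the Hopf map. Take $A=0$, $B=0$ and
$$P=|a|^2+|b|^2+|w|^2-s^2,\qquad H=(sw-a^2,\eta(w,b)).$$
The set $U_2$ has two antipodal components, and $H$ is even. In the chart $s=1$, one component is the open unit ball of $\mathbb C^3$, where $H$ vanishes only at the origin.

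With $w'=w-a^2$, the maps $(w',\eta(a^2+\tau w',b))$, $0\le\tau\le1$, vanish only at the origin. So $H/\|H\|$ represents the double suspension of the class of $\eta(a^2,b)$. That class is twice a generator of $\pi_3(\mathbb S^2)=\mathbb Z$, and its double suspension vanishes in $\pi_5(\mathbb S^4)=\mathbb Z/2$. By Theorem 3.2, some $l$-stable problem with these derivatives has a local solution at $0$.

No $C^{1,1}$ problem with these derivatives does. Indeed, put $z=(a,b,w)$. The maps $t^{-2}h(t,tz)$ have equi-Lipschitz derivatives on bounded sets, so they converge to $H(1,z)$ in $C^1$ there. For $|a|^2+|b|^2\le1/4$, the contraction principle solves the first equation by a continuous $w_t(a,b)$ tending uniformly to $a^2$. The remaining components tend uniformly to $\eta(a^2,b)$, which is not null-homotopic in $\mathbb R^3\setminus\{0\}$ on the boundary sphere. They therefore have a zero for every small $t$, and $f<0$ at the resulting feasible point.

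## 4. Compact sets of directions associated with trees

Let $I$ be the set of finite sequences of pairs $(j,i)$ with $1\le i\le j$. For $v\in I$, let $\bar v$ be the sequence of its second entries, and let $v(j,i)$ be $v$ followed by $(j,i)$. Fix distinct primes $q_{v,j}>3$ for $v\in I$, $j\ge1$. With a tree $T$ we associate the following system in integer unknowns $\xi,y,x_v,y_{v,j}$:

$$\begin{aligned}
\xi-x_\emptyset&=3y,\\
x_v-\sum_{i=1}^jx_{v(j,i)}&=q_{v,j}\,y_{v,j}&&(v\in I,\ j\ge1),\\
x_v&=0&&(\bar v\notin T).
\end{aligned}\tag{4.1}$$

**Lemma 4.1.**

(i) *Every finite subsystem of* (4.1) *has a solution with $\xi=1$.*

(ii) *If* (4.1) *has a solution with $\xi\not\equiv0\pmod3$, then $T$ is ill-founded.*

(iii) *If $T$ is ill-founded, then* (4.1) *has a solution with any prescribed value of $\xi$.*

**Proof.** (i) Put $x_v=0$ for $v\ne\emptyset$. Choose $x_\emptyset\equiv1\pmod3$ divisible by the finitely many $q_{\emptyset,j}$ that occur. This is allowed because $\emptyset\in T$.

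(ii) We have $x_\emptyset\ne0$. If $x_v\ne0$, choose $j$ such that $q_{v,j}$ does not divide $x_v$. Then $x_{v(j,i)}\ne0$ for some $i\le j$. Repeating this gives an infinite chain of sequences $v$ with $x_v\ne0$, and hence with $\bar v\in T$.

(iii) By homogeneity it suffices to obtain $\xi=1$. Let $(\beta_1,\beta_2,\dots)$ be an infinite branch of $T$. Call $v$ *good* if $\bar v$ is an initial segment of this branch, and put $x_v=0$ for all other $v$. For a good $v$ of length $l$, let
$$d_v=\prod_{j<\beta_{l+1}}q_{v,j}.$$
We choose $x_v\in d_v\mathbb Z$ recursively, starting with $x_\emptyset\equiv1\pmod3$. The good successors of $v$ are $w=v(j,\beta_{l+1})$ with $j\ge\beta_{l+1}$. Since $d_w$ is prime to $q_{v,j}$, we can choose $x_w\in d_w\mathbb Z$ with $x_w\equiv x_v\pmod{q_{v,j}}$.

For good $v$ and $j\ge\beta_{l+1}$, this is the congruence required in (4.1). For $j<\beta_{l+1}$, the sum in (4.1) is zero and $q_{v,j}$ divides $x_v$. If $v$ is not good, neither are its successors, and the left-hand side vanishes. So integers $y,y_{v,j}$ satisfying (4.1) exist. $\square$

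Fix $d\ge3$, and write points of $\mathbb S^d$ as $(s,y)\in\mathbb R\times\mathbb R^d$. Let $\Delta=\{z_-,z_+\}$ consist of the poles $(\pm1,0)$. Let $N_0$ be the hemisphere $\{y_1\ge0\}$, which contains $\Delta$. Let $\varepsilon$ be the generator of $\check H^1(\mathbb S^d,\Delta)\cong\mathbb Z$ that takes the value $1$ on paths from $z_-$ to $z_+$. It restricts to a generator of $\check H^1(N_0,\Delta)$.

**Proposition 4.1.** *For each tree $T$ there are compact sets $N_0\supset N_1\supset\cdots\supset\Delta$, with intersection $\Sigma_T$, such that:*

(i) *each $N_j$ is a locally constant function of $T$;*

(ii) *$\Sigma_T$ is the zero set of a function $b_T\in C^\infty(\mathbb S^d)$, $b_T\ge0$, depending continuously on $T$ in the uniform norm;*

(iii) *for $a\in\{1,2\}$, some homomorphism $\check H^1(\Sigma_T,\Delta)\to\mathbb Z$ takes the value $a$ on the restriction of $\varepsilon$ if and only if $T$ is ill-founded.*

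**Proof.** Enumerate the unknowns of (4.1), independently of $T$ and beginning with $\xi$. Let $G_j\subset\mathbb Z^{j+1}$ be the group of solutions of those equations that involve only the first $j+1$ unknowns. There are finitely many such equations, and $G_j$ depends only on whether finitely many given sequences belong to $T$.

The groups $G_j$ are free of finite rank, and $G_0=\mathbb Z$. Their inverse limit under the coordinate projections is the solution group of (4.1). By Lemma 4.1(i), the coordinate $\xi:G_j\to\mathbb Z$ is onto.

Triangulate $\mathbb S^d$ by the coordinate orthants. We construct compact connected piecewise linear $d$-manifolds with boundary $N_j\supset\Delta$ and isomorphisms
$$G_j\cong H_1(N_j,\Delta)\tag{4.2}$$
under which projections correspond to inclusions. For $j=0$, send $1$ to the class of a path from $z_-$ to $z_+$.

Suppose $N_j$ has been constructed. Choose a basis $g_0,\dots,g_r$ of $G_{j+1}$ with $\xi(g_0)=1$ and $\xi(g_i)=0$ for $i\ge1$. Since $N_j$ is connected, the image of $g_0$ in $H_1(N_j,\Delta)$ is represented by a path from $z_-$ to $z_+$. The images of the other $g_i$ are represented by loops at $z_-$. These curves define a map into $N_j$ from the graph consisting of one edge and $r$ loops.

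As $d\ge3$, general position allows us to deform this map, with the poles fixed, into a piecewise linear embedding. Let $N_{j+1}$ be a regular neighbourhood of the embedded graph in $N_j$. It is a compact connected $d$-manifold that deformation retracts onto the graph [18, Chapters 3 and 5]. This gives (4.2) for $j+1$. We fix all choices as functions of $G_0,\dots,G_{j+1}$, which proves (i).

In the same way, fix smooth functions $b_j\ge0$ with zero set $N_j$ and $\|b_j\|_{C^j}\le2^{-j}$. Then $b_T=\sum_jb_j$ satisfies (ii).

Finally, $H^1(N_j,\Delta)=\operatorname{Hom}(G_j,\mathbb Z)$, and $\varepsilon$ restricts to the functional $\xi$. By (F1),
$$\operatorname{Hom}(\check H^1(\Sigma_T,\Delta),\mathbb Z)=\varprojlim\operatorname{Hom}(\operatorname{Hom}(G_j,\mathbb Z),\mathbb Z)=\varprojlim G_j.$$
The homomorphism corresponding to a solution of (4.1) takes the value $\xi$ on $\varepsilon$. Now (iii) follows from Lemma 4.1. $\square$

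Put $M=\mathbb S^d\setminus\Delta$ and $M_T=\mathbb S^d\setminus\Sigma_T$. The map $y/\|y\|:M\to\mathbb S^{d-1}$ is a homotopy equivalence. Let $\alpha\in H^{d-1}(M)$ be the corresponding generator.

**Proposition 4.2.** *The following are equivalent:* (a) *$T$ is ill-founded;* (b) *$y/\|y\|$ is null-homotopic on $M_T$;* (c) *$2\alpha|_{M_T}=0$.*

**Proof.** Let $a\in\{1,2\}$. By exactness, $a\alpha|_{M_T}=0$ if and only if $a\alpha$ comes from $H^{d-1}(M,M_T)$. By the universal coefficient theorem, this group maps onto $\operatorname{Hom}(H_{d-1}(M,M_T),\mathbb Z)$, while $H^{d-1}(M)=\operatorname{Hom}(H_{d-1}(M),\mathbb Z)$.

So $a\alpha|_{M_T}=0$ if and only if some homomorphism $H_{d-1}(M,M_T)\to\mathbb Z$ takes the value $a$ on the image of a generator of $H_{d-1}(M)$. By (F1), the map $H_{d-1}(M)\to H_{d-1}(M,M_T)$ is identified with the restriction $\check H^1(\mathbb S^d,\Delta)\to\check H^1(\Sigma_T,\Delta)$. Proposition 4.1(iii) now shows that $a\alpha|_{M_T}=0$ is equivalent to (a). For $a=1$ it is equivalent to (b), by (F2). $\square$

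## 5. Borel necessary optimality conditions

Let $X=\mathbb R^n$, $W=\mathbb R^m$ and $D=\mathbb R^p_+$, where $n,p\ge1$ and $m\ge0$. Let $\mathcal D_1$ be the space of first-order data $(P,H)$. Let $\mathcal D_2$ be the space of second-order data $(A,B,P,H)$ with $P,H$ Lipschitz on bounded sets. Both carry the topology of uniform convergence on the unit sphere. Thus $\mathcal D_1$ is a separable Banach space and $\mathcal D_2$ is a $\sigma$-compact subset of one.

Let $\mathcal A_k\subset\mathcal D_k$ be the set of admissible data, for continuous directionally differentiable problems if $k=1$ and for $l$-stable problems if $k=2$. By Theorem 3.2, strictly differentiable problems give the same set $\mathcal A_2$.

**Theorem 5.1.** *Let $k\in\{1,2\}$. If $m\le1$, $n\le m$, or $(n,m)=(3,2)$, then $\mathcal A_k$ is Borel. In all other cases $\mathcal A_k$ is complete analytic, so no Borel necessary condition of order $k$ is complete.*

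**Proof.** *Step 1: $\mathcal A_k$ is analytic.* Only germs matter, so we may take $(F,h)$ in the Polish space of continuous maps on the closed unit ball. In finite dimensions, having prescribed derivatives means that the corresponding remainder is $o(\|x\|^k)$. This and (2.1) are Borel conditions on the maps and the data.

For positive integers $j,l$, the existence of a feasible $x$ with $\|x\|\le1/j$ and $\max_if_i(x)\le-1/l$ is a closed condition, by compactness. Hence local weak optimality is Borel, and $\mathcal A_k$ is the projection of a Borel set.

*Step 2: the Borel cases.* At order two, partition $\mathcal D_2$ according to the rank of $B$. Take $W_2=B(X)^\perp$ and the Moore–Penrose inverse $B^+$, which are continuous in $B$ on each piece. At either order, $c\le m$ and $\nu-c=n-m$. So in the listed dimensions one of the cases of Proposition 3.1 always applies.

Inadmissibility is therefore witnessed by a point of $U$, a path in $U$, or a $2$-chain in $U$. Each witness is a continuous map from one of countably many finite complexes, equipped in the last case with a fixed integer chain.

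Being a witness is a Borel condition on the map and the data. Indeed, having image in the sphere and in $\Gamma$ is closed. By compactness of the image, the requirement that all its points satisfy $P(u)<0$ at order one, or (3.1) at order two, is open; in (3.1) write $v=(\mathrm{id}-B^+B)v'$ with $v'\in X$. The conditions $\langle H(\gamma(0)),H(\gamma(1))\rangle<0$ for a path $\gamma$, and nonzero winding on the boundary of a chain, are open. Thus the complement of $\mathcal A_k$ is analytic, and $\mathcal A_k$ is Borel by (F3).

*Step 3: reduction of the other cases.* These are $m\ge3$, $n\ge m+1$, and $m=2$, $n\ge4$. Adding variables on which the data do not depend preserves admissibility and inadmissibility, since problems can be extended trivially and restricted. So it suffices to treat the smallest $n$ for each $m$.

We define smooth maps $P,H$ on the sphere, with all $p$ components of $P$ equal, and extend them homogeneously with degree $k$. For $k=2$ we take $A=0$ and $B=0$. By Theorems 3.1 and 3.2, these data are admissible exactly when $H$ is inessential on $U=\{P<0\}$. By (F4), it is enough to choose them continuously in $T$ so that this happens exactly when $T$ is ill-founded.

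*Step 4: $m\ge3$ and $n=m+1$.* Use Section 4 with $d=m$, and put
$$P=-1,\qquad H(s,y)=b_T(s,y)\,y.$$
Then $U=\mathbb S^m$, $U_H=M_T$ and $H/\|H\|=y/\|y\|$. The inclusion $M_T\subset\mathbb S^m$ is null-homotopic because it misses a point. Hence $H$ is inessential if and only if $y/\|y\|$ is null-homotopic on $M_T$. By Proposition 4.2, this means that $T$ is ill-founded.

*Step 5: $m=2$ and $n=4$.* Use Section 4 with $d=3$. The arc
$$J=\{(s,y)\in\mathbb S^3:y_1\le0,\ y_2=y_3=0\}$$
meets $N_0$ exactly in $\Delta$. Fix smooth functions $b_J,b_0\ge0$ with zero sets $J$ and $N_0$, and put
$$P=-b_Tb_J,\qquad H=b_0\cdot(y_2,y_3).$$
Then
$$U=\mathbb S^3\setminus(\Sigma_T\cup J),\qquad U_H=\mathbb S^3\setminus(N_0\cup J).$$
In the coordinates $(s,y_2,y_3)$, the set $U_H$ is an open ball with a diameter removed, and $H/\|H\|:U_H\to\mathbb S^1$ is a homotopy equivalence. By (F2), $H$ is inessential if and only if some homomorphism $H_1(U)\to\mathbb Z$ takes the value $1$ on the image of a generator of $H_1(U_H)$.

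The set $\mathbb S^3\setminus J$ is acyclic. So for compact $E$ with $\Delta\subset E\subset N_0$, (F1) gives natural isomorphisms
$$H_1(\mathbb S^3\setminus(E\cup J))\cong H_2(\mathbb S^3\setminus J,\mathbb S^3\setminus(E\cup J))\cong\check H^1(E\cup J,J)\cong\check H^1(E,\Delta).$$
They identify $H_1(U_H)\to H_1(U)$ with the restriction $\check H^1(N_0,\Delta)\to\check H^1(\Sigma_T,\Delta)$. By Proposition 4.1(iii), $H$ is inessential exactly when $T$ is ill-founded. $\square$

**Remark 5.1.** The set-valued derivatives of [14,16,20] are cluster sets of difference quotients. For stable maps, meaning $\varphi(x)=O(\|x\|)$, the first-order quotients are bounded. For $l$-stable maps the second-order quotients are bounded and locally equi-Lipschitz in the direction. Hence, in finite dimensions, the cluster sets are singletons exactly when the limits of Definition 2.1 exist. A complete condition for set-valued derivatives in these classes must therefore restrict to $\mathcal A_k$ on single-valued data, so the negative part of Theorem 5.1 applies to it.

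**Remark 5.2.** Ill-founded trees are dense among trees, since one can add a branch $(N,N,\dots)$ with $N$ large. So all data in Steps 4 and 5 are uniform limits of admissible data. In particular, the inadmissible data given by $T=\{\emptyset\}$ satisfy every closed necessary condition.

The same obstruction occurs for smooth problems with general ordering cones. Let $x=(r,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^3$, let $Y$ be the space of symmetric $5\times5$ matrices, and put
$$f_0(x)=-xx^{\mathsf T},\qquad h_0(x)=ry.$$
There is no inequality constraint. Let $\mathcal K$ be the space of pointed closed convex cones in $Y$ with nonempty interior, with the Hausdorff distance between their intersections with the unit ball. We define two subsets $\mathcal K_\infty\subset\mathcal K_0$ of $\mathcal K$.

- $C\in\mathcal K_\infty$ if $0$ is a local weak solution for $f=f_0$ and some $C^\infty$ map $h$ whose Taylor series at $0$ is $h_0$.
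- $C\in\mathcal K_0$ if $0$ is a local weak solution for some continuous maps $f=f_0+o(\|x\|^2)$ and $h=h_0+o(\|x\|^2)$.

**Theorem 5.2.** *No Borel subset $\mathcal N$ of $\mathcal K$ satisfies $\mathcal K_\infty\subset\mathcal N\subset\mathcal K_0$. In particular, the cones for which the second-order data of $(f_0,h_0)$ are admissible form a non-Borel set in each of the classes $C^\infty$, $C^2$, $C^{1,1}$, $l$-stable and strictly differentiable.*

**Proof.** Use Section 4 with $d=3$. Stereographic projection identifies $M$ with $\mathbb R^3\setminus\{0\}$ and preserves $y/\|y\|$, so we regard $M_T$ as an open subset of $\mathbb R^3\setminus\{0\}$. Put
$$U_T=\{(r,s,y)\in\mathbb S^4:|r|<|s|,\ y/s\in M_T\},\qquad E_T=\mathbb S^4\setminus U_T,$$
$$C_T=\{Q\in Y:\langle Qv,v\rangle\le\operatorname{tr}Q\ \text{ for all }v\in E_T\}.$$
Since $E_T$ is compact, $\operatorname{int}C_T$ is given by the strict inequalities, and it contains the identity matrix. If $\pm Q\in C_T$, then $\langle Qv,v\rangle=\operatorname{tr}Q$ on a nonempty open part of the sphere. Thus $Q=(\operatorname{tr}Q)\,\mathrm{id}$, which forces $Q=0$. Hence $C_T\in\mathcal K$. As $E_T=-E_T$, for unit vectors $u$ we have
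$$f_0(u)\in-\operatorname{int}C_T\iff\langle u,v\rangle^2<1\ \ \forall v\in E_T\iff u\in U_T.\tag{5.1}$$

Replacing $\Sigma_T$ by $N_j$ in these definitions gives cones that are locally constant in $T$. They increase with $j$, lie in $C_T$, and by compactness their union contains $\operatorname{int}C_T$. They therefore converge to $C_T$, so $T\mapsto C_T$ is Borel.

Suppose $C_T\in\mathcal K_0$. By (5.1) and Lemma 2.1, applied to $h(tu)/t^2$, the map $h_0$ is inessential on $U_T$. The two maps $M_T\to U_T$ obtained by normalizing $(\pm\tfrac12,1,y)$ are homotopic, so their compositions with $\theta$ are homotopic. Along these maps $h_0/\|h_0\|=\pm y/\|y\|$. Hence $y/\|y\|$ and $-y/\|y\|$ are homotopic on $M_T$. The antipodal map of $\mathbb S^2$ has degree $-1$, so $2\alpha|_{M_T}=0$. By Proposition 4.2, $T$ is ill-founded.

Conversely, let $T$ be ill-founded. By Proposition 4.2, $y/\|y\|$ is null-homotopic on $M_T$. The pulled-back tangent bundle of $\mathbb S^2$, with fibres $y^\perp$, is then trivial. So there is a smooth nowhere zero map $\zeta:U_T\to\mathbb R^3$ with $\zeta(r,s,y)\perp y$.

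Take a smooth partition of unity $(\chi_j)$ on $U_T$ with compact supports. Choose $a_j>0$ so small that $\|a_j\chi_j\zeta\|_{C^j}\le2^{-j}$. Then $\omega=\sum_ja_j\chi_j\zeta$, extended by zero, is smooth on $\mathbb S^4$, orthogonal to $y$, and nonzero on $U_T$. Put
$$h(x)=ry+e^{-1/\|x\|}\,\omega(x/\|x\|),\qquad h(0)=0.$$
This map is $C^\infty$ with Taylor series $h_0$. Its two terms are orthogonal, so $h(x)\ne0$ whenever $x/\|x\|\in U_T$. By (5.1), $C_T\in\mathcal K_\infty$.

Thus, if $\mathcal K_\infty\subset\mathcal N\subset\mathcal K_0$, the preimage of $\mathcal N$ under $T\mapsto C_T$ is the set of ill-founded trees. By (F3) and (F4), $\mathcal N$ is not Borel. $\square$
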